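# VOLUME-FREE BOUNDS ON IMPORTANCE SAMPLING FOR ISING FERROMAGNETS

Claude

*Autonomous unpublished manuscript*

Let $P$ be a zero-field Ising ferromagnet on a finite set, and let $p$ be an upper tail probability of a quadratic statistic with nonnegative coefficients. We prove that the exponentially tilted Gibbs field estimates $p$ with relative variance at most $(2\kappa\log(e/p))^C$. Here $C$ is an absolute constant and $\kappa$ is at most the condition number of the covariance matrix of $P$. Nothing is assumed about the tilted field, which may be critical. The bound is independent of the volume for independent signs, and for summable translation-invariant ferromagnets with free boundary conditions throughout the high-temperature phase. For all ferromagnets, whatever the value of $\kappa$, we prove a weaker volume-free statement: Chernoff's bound locates the extreme upper quantiles up to a factor tending to one.

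*Key words and phrases.* Ising model, rare events, reverse Chernoff bound, Rademacher chaos, random clusters.

**1. Introduction.** Exponential tilting is the standard way to simulate a rare event. Let $p=P\{T\ge u\}$, and put $\psi(t)=\log E_Pe^{tT}$ and $dQ_t=e^{tT-\psi(t)}dP$ for $t\ge0$. The average of $1_{\{T\ge u\}}dP/dQ_t$ over independent draws from $Q_t$ estimates $p$ without bias. The number of draws needed for a given relative error is governed by $v(t)/p^2$, where

$$v(t)=E_P\big[e^{\psi(t)-tT};\,T\ge u\big]\le p\,e^{\psi(t)-tu}.\tag{1.1}$$

Chernoff's upper bound for $p$ is

$$\bar p=e^{-I(u)},\qquad I(u)=\sup_{t\ge0}\{tu-\psi(t)\}.$$

If $E_PT<u<\max T$, the supremum is attained at the solution $t^*$ of $E_{Q_t}T=u$, and then $v(t^*)/p^2\le\bar p/p$.

Baldi, Frigessi and Piccioni [5] showed that this tilt is asymptotically efficient for translation-invariant Gibbs fields on boxes $\Lambda\uparrow\mathbb Z^d$, in the sense that $v/p^2=e^{o(|\Lambda|)}$. They observed that this criterion misses events whose probability decays more slowly than exponentially in the volume. They also observed that the tilted field may sit at a phase transition.

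In a simulation with $10^6$ sites and $p=10^{-9}$, even a bound polynomial in the volume need not improve on the cost $1/p$ of direct sampling. One would like a bound in terms of $p$ alone, under hypotheses on $P$ rather than on the tilted field. We obtain such a bound for ferromagnets. Let $V$ be a finite set with at least two sites, let $\sigma\in\{-1,1\}^V$, and let

$$P(\sigma)\propto\exp\sum_{\{x,y\}}J_{xy}\sigma_x\sigma_y,\qquad T=\sum_{\{x,y\}}K_{xy}\sigma_x\sigma_y,\qquad J,K\ge0.\tag{1.2}$$

No geometry is assumed, and $K$ need not be related to $J$. With $G_P(x,y)=E_P\sigma_x\sigma_y$, define

$$\kappa=\frac{\|G_P\|}{\min_{x\ne y}(1-G_P(x,y))}.$$

This is at most the condition number of $G_P$. Our main result, Theorem 4.2, is

$$p\le\bar p\le p\,\big(2\kappa\log(e/p)\big)^C,\tag{1.3}$$

with $C$ absolute. For independent signs $\kappa=1$. For a summable translation-invariant ferromagnet on $\mathbb Z^d$ with free boundary conditions, $\kappa$ is bounded uniformly in the volume at every $\beta<\beta_c$.

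A second result, Theorem 5.1, does not involve $\kappa$. If $u>0$ and $D\ge I(u)$ exceeds an absolute constant, then

$$P\big\{T\ge\big(1-C\sqrt{(\log D)/D}\big)u\big\}\ge e^{-D}.\tag{1.4}$$

It gives asymptotic efficiency at any large deviations speed, at positive thresholds where the rate function is finite and left-continuous. It also extends to $\varphi^4$ lattice fields.

For i.i.d. sums, $\bar p/p$ is of order $\sqrt n$ [4]. Local limit theorems for Gibbs fields, such as [8], start from a central limit theorem for the field being sampled, and this may fail here. Tilts suggested by large deviations can perform badly in general [10]. The closest dimension-free results we know are the two-sided estimates of Montgomery-Smith [22] for linear forms and of Latała [19] for quadratic forms in independent signs. They allow coefficients of both signs, but lose constant factors in the threshold and the exponent, so they do not bound $v/p^2$. Tilting is used to count knapsack solutions in [6], with a loss polynomial in the number of items. The algorithms of [14] for the density of states have a cost depending on the largest probability that a tilt gives to an energy level. Our proof bounds the analogous probability for a short interval.

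Section 2 contains the estimates on random clusters. In Section 3 we exclude gaps in the distribution of the energy. Section 4 proves (1.3) and Section 5 proves (1.4). Dynamic sampling and the limits of the results are discussed in Section 6.

**2. Ferromagnets and random clusters.** The letter $C$ denotes absolute constants, which may change from line to line. We fix $q=10^{-4}$.

An *edge* is a pair $e=\{x,y\}$ of distinct sites, and $\sigma_e=\sigma_x\sigma_y$. A *coupling* is a family $a=(a_e)$ of nonnegative reals, also viewed as a symmetric matrix with zero diagonal. For a matrix $M$ we write $M(X,Y)=\sum_{x\in X,y\in Y}M_{xy}$, and $\|M\|$ and $\|M\|_{HS}$ for the operator and Hilbert–Schmidt norms.

Let $H_a=\sum a_e\sigma_e$ and $Z_a=\mathbb E_0e^{H_a}$, where $\mathbb E_0$ is the uniform average. The ferromagnet $\mu=\mu_a$ has density $e^{H_a}/Z_a$ and covariance matrix $G$. Expanding the exponential shows that

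$$\mathbb E_0e^{H_b}\le Z_a\quad\text{whenever } |b_e|\le a_e\text{ for all }e.\tag{2.1}$$

We use three classical facts.

(a) *Griffiths' inequalities* [18]. Products of spins have nonnegative means and covariances. Hence $G$ increases with $a$, and $G_{xy}\ge\alpha_{xy}:=\tanh a_{xy}$.

(b) *The Gaussian inequality* [23]. If $f$ is a polynomial with nonnegative coefficients, then $\mu[f(\sigma)]\le Ef(\mathbf g)$, where $\mathbf g$ is centered Gaussian with covariance $G$.

(c) *Hypercontractivity* [24]. A polynomial $f$ of degree at most two in independent signs or Gaussians satisfies $\|f\|_4\le3\|f\|_2$. By Hölder's inequality, each of the events $\{f\ge Ef\}$ and $\{f\le Ef\}$ then has probability at least $1/324$.

LEMMA 2.1. *Let $0\le K\le a$, $T=H_K$ and $O=\sigma^\top K\sigma'$, where $\sigma,\sigma'$ are independent with law $\mu$. Then $\mu\{T\le-x\}\le e^{-x}$. If $h\ge10$ and $\mu\{T>h\}\le q$, then $\|T\|_2+\|O\|_4\le Ch$.*

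PROOF. By (2.1), $\mu[e^{-T}]\le1$, which gives the first claim. Expanding and using (a) gives $EO^k\le E(2T)^k$. The variable $T_g=\frac12\mathbf g^\top K\mathbf g$ satisfies $ET_g^2=(ET)^2+\frac12EO^2\le3ET^2$. Hence (b) and (c) give $ET^4\le729(ET^2)^2$. By the Paley–Zygmund inequality,

$$\mu\{|T|\ge\|T\|_2/2\}\ge1/1296>q+e^{-10}.$$

Therefore $\|T\|_2\le2h$, and the bound on $O$ follows. □

Given $\sigma$, open each edge with $\sigma_e=1$ independently with probability $1-e^{-2a_e}$. The set $\omega$ of open edges has the random-cluster law $\phi=\phi_a$. Given $\omega$, the clusters carry independent uniform signs.

We use the following standard properties [11]. The measure $\phi$ is positively associated and increases with the couplings and with wiring. Each edge is open with conditional probability at least $\alpha_e$. Given one cluster, the configuration on the other sites has the random-cluster law of those sites. In particular,

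$$\phi\{A_1,\dots,A_m\text{ are contained in }m\text{ distinct clusters}\}\le\prod_j\phi\{A_j\text{ is contained in one cluster}\}.\tag{2.2}$$

For an edge set $\eta$, let $\partial\eta$ be its set of sites of odd degree. Let $\rho(\eta)\propto\prod_{e\in\eta}\alpha_e$, normalized to be a probability on $\{\partial\eta=\varnothing\}$. Let $\xi$ contain each edge independently with probability $\alpha_e$. Then

$$\sum_{\partial\eta=\{x\}\triangle\{y\}}\rho(\eta)\,Ef(\eta\cup\xi)=\phi[f;\,x\leftrightarrow y].\tag{2.3}$$

For $x=y$ this is the coupling of Grimmett and Janson [12]. In general, all $\eta\subset\omega$ contribute equally to the weight of $\omega$. Those with the given boundary form a coset of the even subgraphs if $x\leftrightarrow y$, and there are none otherwise.

The next proof unwinds cycles, as do Jerrum and Sinclair [15], Guo and Jerrum [13] and Feng, Guo and Wang [9]. It treats the cycles in parallel, so that no volume factor appears.

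PROPOSITION 2.2. *Let $\Psi$ be a function of the partition into clusters, and let $\nabla_{XY}\Psi$ be its increment when the clusters $X$ and $Y$ are merged. Then*

$$\operatorname{Var}_\phi\Psi\le\phi\Big[\sum_{\{X,Y\}}\big(G(X,Y)+G(X,Y)^2\big)(\nabla_{XY}\Psi)^2\Big].$$

PROOF. Write $\nabla_e\Psi=\Psi(\omega\cup e)-\Psi(\omega)$ and $\bar\Psi(\eta)=E\Psi(\eta\cup\xi)$. By the Efron–Stein inequality, the expected conditional variance given $\eta$ is at most $\sum_e\alpha_e\phi[(\nabla_e\Psi)^2]$. Since $\alpha\le G$, this accounts for the first term.

It remains to bound $\operatorname{Var}\bar\Psi$. For every even subgraph, fix a decomposition into edge-disjoint oriented simple cycles. Let $\eta,\eta'$ be independent even subgraphs with law $\rho$. For $R\subset\eta\triangle\eta'$, replacing the pair by $(\eta\triangle R,\eta'\triangle R)$ preserves both $\eta\triangle\eta'$ and $\rho(\eta)\rho(\eta')$.

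Flips of whole cycles of $\eta\triangle\eta'$ thus generate a cube on which the law is uniform, and $\eta'$ is antipodal to $\eta$. On a cube, the mean squared antipodal difference is at most the sum of the mean squared coordinate differences. This is Enflo's inequality, and it is immediate from the Fourier expansion. Hence

$$2\operatorname{Var}\bar\Psi\le E\sum_\gamma\big(\bar\Psi(\eta)-\bar\Psi(\eta\triangle\gamma)\big)^2.$$

Flip the cycle $\gamma$ one edge at a time, starting at a site $x\in\gamma$. Apply Cauchy–Schwarz and average over $x$. The summand is then at most the sum, over $x\in\gamma$ and $e\in\gamma$, of the squared increment at $e$.

Of the two subgraphs in that increment, let $\zeta$ be the one not containing $e$, and put $\zeta'=\zeta\triangle\eta\triangle\eta'$. Then $e\in\zeta'$, and we can write $e=\{z,y\}$ with $\partial\zeta=\partial\zeta'=\{x\}\triangle\{z\}$. The data $(\zeta,\zeta',x,z,y)$ determine $\gamma$ and the flipped arc, and hence $(\eta,\eta')$. Deleting $e$ shows that the possible $\zeta'$ have total weight at most $\alpha_eG_{xy}$. By Jensen's inequality and (2.3),

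$$2\operatorname{Var}\bar\Psi\le\sum_{x,z,y}\alpha_{zy}G_{xy}\,\phi\big[(\nabla_{\{z,y\}}\Psi)^2;\,x\leftrightarrow z\big].$$

For an ordered pair of clusters $(X,Y)$, the sum of $\alpha_{zy}G_{xy}$ over $x,z\in X$ and $y\in Y$ is at most $G(X,Y)^2$. □

We next need the analogue of the tree-graph inequalities of Aizenman and Newman [3]. Consider a tree with leaves $x_1,\dots,x_k$ whose other vertices have degree three. Its *value* is the product of $G$ over its edges, summed over all assignments of sites to the internal vertices.

LEMMA 2.3. *For $k\ge2$, the probability that $x_1,\dots,x_k$ lie in one cluster is at most a constant depending on $k$ times the sum of the values of these trees.*

PROOF. The case $k=2$ is an identity. For $k>2$, use (2.3) with the sites $x_1,x_2$, and explore the backbone of $\eta$ as in [1]. Starting from $x_1$, inspect the uninspected edges at the current site in a fixed order. Follow the first one that belongs to $\eta$, and stop on reaching $x_2$. Let $\gamma$ be the resulting trail and $\bar\gamma$ the set of inspected edges.

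Given $\gamma$, the rest of $\eta$ is a random even subgraph of the complement of $\bar\gamma$. Its union with $\xi$ has the random-cluster law off $\bar\gamma$ and is independent Bernoulli$(\alpha)$ on $\bar\gamma$. It is therefore dominated by $\phi$.

All of $x_3,\dots,x_k$ must be connected to $\gamma$. Under $\phi$, group these points according to their clusters and apply (2.2). The probability is at most

$$\sum_{\{A_1,\dots,A_m\}}\ \sum_{w_1,\dots,w_m\in\gamma}\ \prod_j\phi\{A_j\cup\{w_j\}\text{ is contained in one cluster}\},$$

where the first sum is over partitions of the $k-2$ points. The induction hypothesis applies to each factor.

Finally, the weight of those $\eta$ whose backbone first visits $w_1,\dots,w_m$ in this order is at most $G_{x_1w_1}G_{w_1w_2}\cdots G_{w_mx_2}$. Indeed, stopping at $w_1$ factors the weight into that of a backbone from $x_1$ to $w_1$ and that of a backbone from $w_1$ to $x_2$ in the graph of uninspected edges. Iterate, and use (a) to restore the deleted edges. □

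LEMMA 2.4. *Let $L$ be a coupling and let $N\ge2$ satisfy $\|G\|\le N$ and $\|L\|_{HS}\le N$. Then the sum over clusters*

$$S=\sum_{X\ne Y}\big(1+G(X,Y)^2\big)L(X,Y)^2$$

*satisfies $\phi[S^2]\le N^C$.*

PROOF. We start with a bound on graph sums, following Mingo and Speicher [21]. Take a 2-connected graph with $m$ edges, each carrying a symmetric matrix of norm at most $N$. Suppose two of these matrices have Hilbert–Schmidt norm at most $N$. Then the product of the entries, summed over all assignments of sites to the vertices, is at most $N^m$.

To see this, subdivide the two special edges by new vertices $\mathsf s$ and $\mathsf t$. The vertices of a 2-connected graph can be ordered from $\mathsf s$ to $\mathsf t$ so that every other vertex has an earlier and a later neighbor [20]. Regard the special matrices as vectors in $\ell^2(V)^{\otimes2}$. The sum is the scalar product of one with the image of the other under a product of operators, taken in this order. Each remaining edge contributes its matrix, acting on one tensor factor. Each vertex contributes $\sum_x\delta_x^{\otimes j}(\delta_x^{\otimes i})^*$ with $i,j\ge1$, which has norm one. This proves the bound.

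Now expand $S^2$. Each term has two *bundles* of lines. A bundle joins two distinct clusters and consists of two $L$-lines and either zero or two $G$-lines. Fix which of the four clusters coincide. By (2.2) and Lemma 2.3, each distinct cluster may be replaced by a tree on the ends of its lines. This leaves a bounded number of graph sums of bounded size.

Delete any tree edge that, within its tree, separates all ends of one bundle from all ends of the other. Since $0\le G_{xy}\le1$, this can only increase the sum. Each remaining tree edge separates two lines of one bundle whose other ends lie in a common tree. It therefore lies on a cycle, and so does every line. Each component is thus bridgeless with degrees at most three, and hence 2-connected. It also contains two $L$-lines, so the bound above applies. □

The consequence we need is that the clusters cannot decide on which side of a gap the statistic lies.

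PROPOSITION 2.5. *Let $K$ be a coupling, $T=H_K$, and $L=\tanh K$ entrywise. Suppose that $N\ge2$, $\|G\|\le N$, $\|L\|_{HS}\le N$ and $\mu\{T\ge b\}=q$. With $F(\omega)=\mu\{T\ge b\mid\omega\}$,*

$$\mu\{b\le T\le b+1\}+\phi[F(1-F)]\ge N^{-C}.$$

PROOF. Let $\Gamma=\mu[T\mid\omega]$, which is the total $K$-weight inside clusters. Put $\Psi=\min\{1,(\Gamma-b)_+\}$. Then

$$0\le\nabla_{XY}\Psi\le\min\{1,K(X,Y)\}\le2L(X,Y).$$

Call $\omega$ *low* if $F<q/4$, *high* if $\mu\{T\le b+1\mid\omega\}<q/4$, and *undecided* otherwise. Merging two clusters at most doubles any conditional probability. So, by (c), $\Psi=0$ at a low $\omega$ and after any one merger. Likewise $\Psi=1$ at a high $\omega$ and after any one merger. Thus all increments vanish unless $\omega$ is undecided.

Let $\delta$ be the probability of being undecided. If $\delta\le q/4$, then $\phi\{\text{high}\}\ge q/2$ and $\phi\{\text{low}\}\ge1/2$. Proposition 2.2 and Lemma 2.4 then give

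$$q/4\le\operatorname{Var}\Psi\le C\phi[S;\text{ undecided}]\le N^C\sqrt\delta.$$

In either case $\delta\ge N^{-C}$. At an undecided $\omega$ we have $F\ge q/4$, and one of $1-F$ and $\mu\{b\le T\le b+1\mid\omega\}$ is at least $q/8$. □

**3. Gaps in the distribution of the energy.** We prove two estimates. The first finds mass in a window of length about $\sqrt h$ above a level $h$. The second shortens the window when no part of the graph is too dense.

PROPOSITION 3.1. *Let $\mu=\mu_{J+K}$ and $T=H_K$. Suppose that $\gamma=\mu\{T<h\}\mu\{T\ge h\}>0$ and $\ell\ge\log((2+h_+)/\gamma)$. Then*

$$\mu\big\{h\le T\le h+C\sqrt{\ell(h_++\ell)}\big\}\ge e^{-C\ell}.$$

PROOF. We have $\ell>2$, and $h\ge-\ell$ by Lemma 2.1. Put $h'=h_++2\ell+20$ and $\mu^s=\mu_{J+sK}$. Then

$$\mu^{1/2}\{T>h'\}\le e^{-(h'-h)/2}/\mu\{T<h\}<q.$$

Let $s$ be the largest number in $[1/2,1]$ with $\mu^s\{T>h'\}\le q$. The likelihood ratio is monotone in $T$. Hence $\mu^s\{T<h\}\mu^s\{T\ge h\}\ge q\gamma$, and $\mu(W)\ge\gamma\mu^s(W)$ for every $W\subset\{T\ge h\}$. Replacing $(K,h)$ by $(sK,sh)$ and using Lemma 2.1, we may assume that

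$$\gamma\ge qe^{-\ell},\qquad\|T\|_2+\|O\|_4\le e^{C\ell}.$$

Put $g_k(x)=e^{-x}x^k/k!$ and $\pi_k=\mu[g_k(T)]$. By (a), $\pi$ is a probability distribution on the nonnegative integers. Its mean is $\mu[T]$. We claim that, for $k\ge1$,

$$\pi[0,k]\,\pi[k,\infty)\le(1+k+\mu[T])\,\pi_k+\tfrac12E\big[O^2g_{k-1}(T(\sigma))\big].\tag{3.1}$$

Expand the exponentials for two independent replicas. The terms are words whose letters are edges, each of type $J$ or $K$ and of color 1 or 2. A word of length $m$ has weight equal to the product of its couplings divided by $m!\,Z_{J+K}^2$. It contributes exactly when each color has even degree at every site. The left side of (3.1) is the weight of such words with $i\le k$ letters of type $K$ in color 1 and $j\ge k$ in color 2.

For each uncolored word, fix a decomposition into cycles, and list the cycles that contain a $K$-letter. Split every letter into two halves. Traverse the listed cycles in turn, starting each at the midpoint of a fixed $K$-letter, and reverse the color of every half crossed. Pause at each midpoint of a $K$-letter.

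At every pause both colors have even degree at all sites. Consider half the number of color 1 halves of $K$-letters. It is an integer at each pause, and it moves from $i$ to $j$ in steps of at most one. Stop when it first equals $k$.

If we stop between cycles, the result is an ordinary colored word. It has at most $1+i+j$ preimages, which gives the first term of (3.1). Otherwise exactly two $K$-letters have halves of different colors, and $k-1$ are entirely of color 1. The two mixed letters identify the stopping point, so the preimage is unique. Mixed letters are generated by $O$, which gives the second term. This proves (3.1).

Let $k$ be even, and put $f=(g_{k-1}+g_{k+1})(T_+)\in[0,1]$. For odd $j$ we have $g_j(T)\le g_j(T_+)$, and $\pi_j\ge0$ implies $\mu[|g_j(T)|]\le2\mu[g_j(T_+)]$. Also $|g_k|\le|g_{k-1}|+|g_{k+1}|$. By Cauchy–Schwarz, (3.1) becomes

$$\pi[0,k]\,\pi[k,\infty)\le k\,e^{C\ell}\mu[f]^{1/2}.\tag{3.2}$$

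Let $r=A\sqrt{\ell(h_++\ell)}$, where $A$ is a large constant, and choose the even integer $k$ in $[h_++r,\,h_++r+2)$. Then $r^2/(k+r+1)\ge A\ell/4$. Put $w=\mu\{h\le T\le k+r\}$. Since $g_j(x)\le\exp\{-(x-j)^2/(2\max(x,j))\}$ for $x\ge0$,

$$\mu[f]\le w+2e^{-A\ell/32}.$$

For even $j$ we have $\pi_j\ge\mu[g_j(T);T\ge0]$. A Poisson variable is even with probability at least $1/2$. Chebyshev's inequality therefore gives

$$\pi[k,\infty)\ge\tfrac14\mu\{T\ge k+r\},\qquad\pi[0,k]\ge\tfrac14\mu\{0\le T\le k-r\}.$$

As $\pi_0\ge\mu\{T<0\}$, we get $\pi[0,k]\ge\frac15\mu\{T<h\}$. Inserting these bounds in (3.2) yields

$$qe^{-\ell}\le w+Ae^{C\ell}\big(w+2e^{-A\ell/32}\big)^{1/2},$$

with $C$ independent of $A$. For large $A$ this forces $w\ge e^{-C\ell}$. Finally, $k+r-h\le\ell+2r+2$. □

The *$s$-core* of a coupling $a$ is what remains after repeatedly deleting a site whose total coupling to the remaining sites is at most $s$. Its *weight* is the sum of $a_e$ over the edges inside it.

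PROPOSITION 3.2. *There are absolute constants $\varepsilon\in(0,1)$ and $C_0\ge1$ with the following property. Suppose that $1\le s\le\varepsilon h$ and that the $s$-core of $a$ has weight at most $\varepsilon h$. Then, for $H=H_a$, $\mu=\mu_a$ and all $\Delta\ge0$,*

$$\mu\{h\le H\le h+\Delta\}\le e^{C(\Delta+s)}\big(\mu\{h\le H\le h+C_0s\}+e^{-h/10}\big).$$

PROOF. Let $H_1,\dots,H_m$ be the sums of $a_e\sigma_e$ over disjoint sets of edges. Expanding the hyperbolic cosines and applying (2.1) gives

$$\mu\Big[e^{-H}\prod_j\cosh H_j\Big]\le1.\tag{3.3}$$

Orient each noncore edge away from the endpoint deleted first. Let $o_x$ and $i_x$ be the sums of $a_e\sigma_e$ over the outgoing and the incoming edges at $x$, and put $d_x=o_x+i_x$. Then $|o_x|\le s$, and $a_e\le s$ for noncore edges. Moreover $\sum d_x=2H'$, where $H'$ is the noncore part of $H$ and $|H'-H|\le\varepsilon h$.

Call $\sigma$ *regular* if $H\ge h$ and each of the three sums

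$$\sum_x\log\cosh o_x,\qquad\sum_x\log\cosh i_x,\qquad\sum_e\log\cosh a_e$$

is at most $1.1H$. By (3.3), the other configurations with $H\ge h$ have mass at most $3e^{-h/10}$.

Fix a regular $\sigma$, and let $W=\{x:|i_x|>10s\}$. On $W$ we have $\log\cosh i_x\ge0.93|i_x|$ and $|d_x|\le1.1|i_x|$. Hence $|W|\le H/(8s)$ and $\sum_W|d_x|\le1.32H$. We also have $z^2\le3c\log\cosh z$ for $|z|\le c$ and $c\ge1$. For small $\varepsilon$ it follows that

$$0.6H\le\sum_{x\notin W}d_x\le3.4H,\qquad\sum_{x\notin W}d_x^2\le73sH,\qquad\sum_{\text{noncore}}a_e^2\le4sH.$$

Let $M=15000$, and suppose that $y<H(\sigma)\le y+s$ with $y\ge h$. Form a random set $R$ by including each site independently with probability $\pi=Ms/y\le M\varepsilon\le1/2$. Put $m=\pi H\in[Ms,2Ms]$. Reversing the spins in $R$ gives a configuration $\sigma^R$ with

$$H(\sigma)-H(\sigma^R)=2\sum_{x\in R}d_x-4U_1+2U_2.$$

Here $U_1$ is the sum of $a_e\sigma_e$ over noncore edges inside $R$, and $U_2$ is the sum over core edges with exactly one end in $R$.

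By Chebyshev's inequality, $\sum_{R\setminus W}d_x\in[0.5m,3.5m]$ with probability at least $1/2$. Independently, $R\cap W=\varnothing$ with probability at least $e^{-2\pi|W|}\ge e^{-M/2}$. Furthermore $E|U_2|\le2\varepsilon m$, and

$$EU_1^2\le\pi^4H'^2+\pi^3\sum_xd_x^2+\pi^2\sum_{\text{noncore}}a_e^2\le C\varepsilon m^2.$$

Choose $\varepsilon$ so small that the event $4|U_1|+2|U_2|>m/2$ has probability at most $c=e^{-M/2}/4$. Then, with probability at least $c$,

$$Ms/2\le H(\sigma)-H(\sigma^R)\le15Ms.$$

Set $C_0=15M$. If $y\ge h+C_0s$, this event implies $h\le H(\sigma^R)\le y$ and $\mu(\sigma)\le e^{C_0s}\mu(\sigma^R)$. For fixed $y$ the law of $R$ does not depend on $\sigma$, and each map $\sigma\mapsto\sigma^R$ is a bijection. Therefore

$$c\,\mu\{\text{regular},\ y<H\le y+s\}\le e^{C_0s}\mu\{h\le H\le y\}.$$

The function $w(y)=\mu\{h\le H\le y\}+3e^{-h/10}$ thus satisfies $w(y+s)\le e^{Cs}w(y)$ for $y\ge h+C_0s$. Iterate $\lceil\Delta/s\rceil$ times. □

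**4. Importance sampling.** Let $P=\mu_J$. Absorbing the tilt into $K$, write $Q=\mu_{J+K}$ and $T=H_K$. We assume for now that $Q\{T\ge b\}=q$, and put

$$p=P\{T\ge b\},\qquad D=\log(e/p),\qquad\ell=\log(10\kappa D).$$

We reveal the clusters of $Q$ gradually. This is a localization scheme in the sense of [7], and it acts on the graph like the random contraction in [17]. Draw $\sigma$ from $Q$. Given $\sigma$, the edges with $\sigma_e=1$ behave independently: each is open at time $0$ with probability $1-e^{-2J_e}$, and otherwise opens at rate $2K_e$. The other edges never open.

Let $\mathcal F_\theta$ be the history of the open edges up to time $\theta\le1$. Let $\Gamma_\theta$ be the total $K$-weight inside the clusters at that time. The configuration at time $1$ has law $\phi_{J+K}$.

A closed edge has likelihood $\exp\{-(J_e+\theta K_e)(1+\sigma_e)\}$. Consequently, given $\mathcal F_\theta$, the signs of the clusters form a ferromagnet with couplings $\lambda K(X,Y)$, where $\lambda=1-\theta$. We call it the *contracted model*. Its energy and its threshold are

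$$H=\lambda(T-\Gamma_\theta),\qquad h=\lambda(b-\Gamma_\theta),\qquad\text{so that}\quad H-h=\lambda(T-b).\tag{4.1}$$

The same description holds at stopping times taking countably many values. By (a), an edge joining different clusters opens with $\mathcal F_\theta$-intensity

$$2K_e\,Q\{\sigma_e=1\mid\mathcal F_\theta\}\ge K_e.\tag{4.2}$$

LEMMA 4.1. *With $L=\tanh K$, each of $\|G_Q\|$, $\|L\|_{HS}$ and $E(b-\Gamma_{1/2})_+$ is at most $e^{C\ell}$.*

PROOF. Since $E_Pe^T\ge pe^b$, we have $dQ/dP\le e^{T-b}/p$. Hence

$$Q(W)\le q+P(W)/p\ \text{ for every event }W,\qquad E_Q(b-T)_+\le D.\tag{4.3}$$

Let $\Phi$ be the scalar product of $\sigma$ with a nonnegative top unit eigenvector of $G_Q$. By (b) and Paley–Zygmund, the event $\Phi^2\ge\|G_Q\|/4$ has $Q$-probability at least $3/16$. By (b) again, its $P$-probability is at most $2\exp\{-\|G_Q\|/(8\|G_P\|)\}$. So (4.3) gives $\|G_Q\|\le C\kappa D$.

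Let $\Delta=E_QH_L-E_PH_L$. Adding the single coupling $K_e$ to $P$ changes $g=G_P(e)$ into $(g+L_e)/(1+gL_e)$. This is an increase of at least $(1-g)L_e\ge L_e/\kappa$. By (a),

$$\Delta\ge\|L\|_{HS}^2/(2\kappa).$$

Put $m=1+\|G_Q\|\,\|L\|_{HS}$. By (b), under any ferromagnet with couplings at most $J+K$, the variance of $H_L$ is at most $\frac12\operatorname{tr}((LG)^2)\le m^2/2$. Applying this to $\mu_{J+sL}$ for $0\le s\le1/m$ gives

$$\log E_Pe^{(H_L-E_PH_L)/m}\le1/4.$$

Applying it to $Q$ gives $Q\{H_L\ge E_QH_L-m\}\ge1/2$. By (4.3),

$$p/e\le P\{H_L-E_PH_L\ge\Delta-m\}\le e^{5/4-\Delta/m}.$$

Thus $\Delta\le3mD$. Comparing with the lower bound, both $\|L\|_{HS}$ and $\Delta$ are at most $e^{C\ell}$.

Finally, $\Gamma_1=E[T\mid\mathcal F_1]$, so $E(b-\Gamma_1)_+\le D$. It remains to bound $E(\Gamma_1-\Gamma_{1/2})$. The configuration at time $0$ has the law $\phi_J$ reweighted by the increasing function $E_P[e^T\mid\omega]$, so it dominates $\phi_J$. The edges with $K_e\le1$ therefore contribute at most $\sum2L_e(G_Q(e)-G_P(e))=2\Delta$. There are at most $\|L\|_{HS}^2$ other edges. By (4.2), each contributes at most $K_ee^{-K_e/2}\le1$. □

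THEOREM 4.2. *There is an absolute constant $C$ such that, for all $P$ and $T$ as in (1.2) and every $u$ with $p=P\{T\ge u\}>0$,*

$$\bar p\le p\,\big(2\kappa\log(e/p)\big)^C.$$

*In particular, $v(t^*)/p^2\le(2\kappa\log(e/p))^C$ whenever $E_PT<u<\max T$.*

PROOF. We may assume that $p<q$. As $t\to\infty$, $Q_t$ concentrates on the maximizers of $T$, so some $t>0$ satisfies $Q_t\{T\ge u\}=q$. Replace $K$ by $tK$ and put $b=tu$. It suffices to prove

$$Q\{b\le T\le b+C\ell\}\ge e^{-C\ell},\tag{4.4}$$

because then $p\ge E_P[e^{T-b}]\,e^{-2C\ell}\ge\bar p\,e^{-2C\ell}$. By Lemma 4.1 and Proposition 2.5, either (4.4) holds already, or

$$E[F(1-F)]\ge e^{-C\ell},\qquad F=Q\{T\ge b\mid\mathcal F_1\}.\tag{4.5}$$

We assume (4.5).

*Step 1: contracting until the threshold is small.* Let $B$ be a large constant, to be chosen last. No constant below depends on $B$.

We observe the process at times $1-\lambda_i$, starting from $\lambda_0=1/2$. Let $h_i$ be the threshold (4.1) at step $i$. If $h_i\le B^3\ell$, stop and set $\nu=i$. Otherwise, let $s_i$ be the least integer $s\ge32$ for which the $s$-core of the contracted model has weight at most $\varepsilon h_i$, and put

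$$\lambda_{i+1}=\lambda_i(1-16/s_i).$$

Always $h_{i+1}\le h_i$. We claim that $h_{i+1}\le(1-\varepsilon/2)h_i$ with conditional probability at least $1/2$. This is clear if $s_i=32$.

If $s_i>32$, let the $(s_i-1)$-core consist of $k$ clusters, with total $K$-weight $Y$ between them. Then $\lambda_iY>\varepsilon h_i$ and $k(s_i-1)\le2\lambda_iY$. Let $Y'$ be the part of $Y$ that still lies between different clusters at step $i+1$. At most $k$ mergers can be caused by these edges. As in the sampling lemma of Karger, Klein and Tarjan [16], this bounds the surviving weight: by (4.2),

$$(16\lambda_i/s_i)\,EY'\le k,$$

where the expectation is conditional on the past. Hence $EY'\le Y/4$. With probability at least $1/2$, $\Gamma$ therefore increases by at least $Y/2$, which proves the claim.

By Lemma 4.1 and Markov's inequality, $h_0\le e^{C\ell}$ outside an event whose probability is at most a quarter of the bound in (4.5). By the claim and a binomial tail bound, $\nu\le C\ell$ outside one more such event.

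Let $F_\nu$ be the conditional probability of $\{T\ge b\}$ at step $\nu$. Jensen's inequality gives $E[F_\nu(1-F_\nu)]\ge E[F(1-F)]$. Hence, for an absolute constant $C_1$,

$$\Pr\{\nu\le C_1\ell,\ F_\nu(1-F_\nu)\ge e^{-C_1\ell}\}\ge e^{-C_1\ell}.$$

On this event, apply Proposition 3.1 to the energy of the contracted model, with $B\ell$ in place of $\ell$. This is legitimate for large $B$, since $h_\nu\le B^3\ell$. We obtain

$$\Pr\{\nu\le C_1\ell,\ 0\le\lambda_\nu(T-b)\le C_2B^2\ell\}\ge e^{-CB\ell}.\tag{4.6}$$

This falls short of (4.4) only because $\lambda_\nu$ may be small.

*Step 2: choosing checkpoints.* Going backward from $\nu-1$, divide the indices into consecutive blocks. Close a block as soon as its sum of $16/s_i$ reaches $1/2$. Each complete block then has sum less than $1$, and the leftover indices have sum less than $1/2$. A complete block of length $k$ contains an index with $s_i\le32k$. Select the first such index.

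This gives $i_1<\dots<i_r<\nu$, possibly with $r=0$, such that

$$\sum_{j\le r}s_{i_j}\le32\nu.\tag{4.7}$$

Since $1-z\ge4^{-z}$ on $[0,1/2]$, the values of $\lambda$ at consecutive terms of $0,i_1,\dots,i_r,\nu$ differ by a factor of at most $16$.

When $\nu\le C_1\ell$, the list $(\nu;i_1,\dots,i_r;s_{i_1},\dots,s_{i_r})$ has at most $e^{C\ell}$ possible values. Indeed, it is specified by a subset of $[0,C_1\ell]\cap\mathbb Z$ and a composition of an integer at most $32C_1\ell$. Fix a value of the list on which the event in (4.6) still has probability at least $e^{-CB\ell}$. Write $\bar s_j$ for the prescribed value of $s_{i_j}$, and put $i_{r+1}=\nu$ and $\bar s_{r+1}=C_2B^2\ell$.

*Step 3: undoing the contraction.* Let $\mathcal E_{r+1}$ be the event that the list has the chosen value. For $j\le r$, let $\mathcal E_j$ be the event that $\nu>i_j$, that $s_{i_k}=\bar s_k$ for all $k\le j$, and that the ratio bound holds along $0,i_1,\dots,i_j$. These events decrease in $j$, and $\mathcal E_j$ is determined by the history at step $i_j$. Define

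$$m_j=\Pr\{\mathcal E_j,\ 0\le\lambda_{i_j}(T-b)\le C_0\bar s_j\}+e^{-B^3\ell/10}.$$

For $j\le r$, the event in $m_{j+1}$ implies both $\mathcal E_j$ and $0\le\lambda_{i_j}(T-b)\le16C_0\bar s_{j+1}$. On $\mathcal E_j$ we have $h_{i_j}>B^3\ell$, and $\bar s_j\le32C_1\ell\le\varepsilon h_{i_j}$ for large $B$. Proposition 3.2, applied conditionally at step $i_j$, gives

$$m_{j+1}\le e^{C(\bar s_j+\bar s_{j+1})}m_j.$$

Multiplying these inequalities and using (4.7), we find that $m_1\ge e^{-CB^2\ell}$. As $\lambda_{i_1}\ge1/32$, it follows that

$$Q\{b\le T\le b+CB^2\ell\}\ge e^{-CB^2\ell}-e^{-B^3\ell/10}.$$

Taking $B$ large proves (4.4). The bound on $v(t^*)$ follows from (1.1). □

COROLLARY 4.3. *Consider a summable translation-invariant ferromagnetic pair interaction on $\mathbb Z^d$, at zero field and $\beta<\beta_c$. There is a constant $A$, depending only on the interaction and $\beta$, such that*

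$$v(t^*)/p^2\le A\,\big(\log(e/p)\big)^C$$

*in every finite volume with free boundary conditions. Here $T$ is any nonnegative combination of the $\sigma_x$ and the $\sigma_x\sigma_y$, and $E_PT<u<\max T$.*

PROOF. By (a), $\|G_P\|$ is at most the infinite-volume susceptibility, which is finite for $\beta<\beta_c$ [2]. Conditioning on all spins but one gives $1-G_P(x,y)\ge\exp\{-2\sum_zJ_{xz}\}$, where $J$ includes the factor $\beta$. Thus $\kappa$ is bounded.

To treat linear terms, multiply them by an additional independent sign. By symmetry the law of $T$ is unchanged, and so is $\kappa$. □

For example, let $P$ be the nearest-neighbor model on $\mathbb Z^3$ at any $\beta<\beta_c$, and let $T$ be its energy. The corollary covers the thresholds at which $Q_{t^*}$ is critical or in the ordered phase. It covers equally long-range and inhomogeneous statistics, and deviations of any size.

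We close the section with three examples showing that the form of Theorem 4.2 is needed. In each, $P$ is uniform. We use the fact that $\bar p$ tends to at least $P\{T\ge u_0\}$ as $u$ decreases to a value $u_0<\max T$.

(i) *The exponent is at least $2$.* Let $T$ be the energy of a cycle of length $n$, and take $u$ slightly above $n-4$. Then $p=2^{1-n}$ and $\bar p/p\ge\binom n2$.

(ii) *Negative coefficients cannot be allowed.* For even $n$, let

$$T=\sigma_0\sigma_{n+1}-\Big(\sum_{i=1}^n\sigma_i-\tfrac n2(\sigma_0+\sigma_{n+1})\Big)^2.$$

For $u$ slightly above $-1$ we have $p=2^{-n-1}$, while $\bar p$ is at least of order $n^{-1/2}$.

(iii) *Arbitrary degree cannot be allowed.* For $T=\prod_{i=1}^n(1+\sigma_0\sigma_i)$ and $u$ slightly above $0$, we have $p=2^{-n}$, while $\bar p$ is close to $1$.

**5. Arbitrary ferromagnets.** When $P$ itself is critical or ordered, $\kappa$ grows with the volume. Proposition 3.1 does not involve $\kappa$, and it still gives a volume-free bound if the threshold is moved slightly. In this section $P$ may also have nonnegative external fields or plus boundary conditions, and $T$ may have nonnegative linear terms. All of these reduce to (1.2) by adding a ghost site.

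THEOREM 5.1. *There are absolute constants $A$ and $D_0$ such that, for all $P$ and $T$ as in (1.2), all $u>0$ and all finite $D\ge\max\{D_0,I(u)\}$,*

$$P\big\{T\ge\big(1-A\sqrt{(\log D)/D}\big)u\big\}\ge e^{-D}.$$

*The same holds for every limit in distribution $T$ of such statistics with $P\{T\ge u\}>0$.*

PROOF. Put $\delta=A\sqrt{(\log D)/D}$ and $u'=(1-\delta)u$, with $D_0$ so large that $\delta\le1/2$. We may assume that $P\{T\ge u'\}<1/2$. Choose $t>0$ with $Q_t\{T\ge u'\}=1/2$, and let $h=tu'$. Proposition 3.1, applied to $tT$ with $\ell=\log(8+4h)$, gives

$$\log P\{T\ge u'\}\ge\psi(t)-h-C\sqrt{(h+2)\log(h+2)}.$$

If $h\le D/2$, the right side is at least $-D$, because $\psi(t)\ge0$ and $D$ is large. If $h>D/2$, use $\psi(t)\ge tu-D\ge h+\delta h-D$. For large $A$, the term $\delta h$ exceeds the square root term.

Now let $T_n\to T$ in distribution, and let $0<x<x'<u$. The probabilities $P\{T_n>x'\}$ are eventually bounded below. Hence the suprema defining $I_n(x)$ may be restricted to a common bounded interval of $t$. Fatou's lemma then gives $\limsup I_n(x)\le I(x)\le D$. Apply the first part to $T_n$ at $x$, with any $D'>D$, and pass to the limit using the portmanteau theorem for closed sets. Finally let $D'\downarrow D$ and $x\uparrow u$. □

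By the approximation of Simon and Griffiths [25], the last assertion covers statistics $\sum_{x\ne y}K_{xy}\varphi_x\varphi_y$, with $K\ge0$, of ferromagnetic $\varphi^4$ fields on finite sets. The number of auxiliary spins tends to infinity in that approximation, so the absence of a volume factor is essential.

COROLLARY 5.2. *Let $(P_n,T_n)$ be any sequence covered by Theorem 5.1, let $c_n\to\infty$, and let $u>0$. Suppose that*

$$-c_n^{-1}\log P_n\{T_n\ge x\}\to i(x)<\infty$$

*for all $x$ in some interval $(u_0,u]$, and that $i$ is left-continuous at $u$. Then $I_n(u)/c_n\to i(u)$, and tilting is asymptotically efficient at speed $c_n$:*

$$c_n^{-1}\log\inf_{t\ge0}v_n(t)\to-2i(u).$$

PROOF. Chernoff's bound gives $\limsup I_n(u)/c_n\le i(u)$. Theorem 5.1 with $D=\max\{I_n(u),\sqrt{c_n}\}$ gives $\liminf I_n(u)/c_n\ge i(x)$ for every $x\in(u_0,u)$. Let $x\uparrow u$. The last claim follows from $p^2\le\inf_tv(t)\le p\bar p$. □

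Neither translation invariance nor differentiability of a limiting pressure is needed.

**6. Discussion.** Gibbs fields are usually sampled by Markov chains, and [5] asks how the static variance relates to the behavior of such chains. Theorem 4.2 yields a relation that is valid for every ferromagnet. For a ferromagnet $Q$, let $\tau(Q)$ be the least constant such that $\operatorname{Var}_Qf\le\tau(Q)\,E\operatorname{Var}(f\mid\omega)$ for all functions $f$ of the spins. This is the relaxation time of the Swendsen–Wang chain.

PROPOSITION 6.1. *Let $P$ and $T$ be as in (1.2), let $0<p<1/2$, and let $t$ satisfy $Q_t\{T\ge u\}=1/2$. Then*

$$\bar p/p\le\tau(Q_t)\,\big(2\log(e/p)\big)^C.$$

PROOF. Let $\omega_0$ be the set of edges opened by the couplings $J$. Under $P$, given $\omega_0$, the clusters carry independent signs. By Theorem 4.2 with $\kappa=1$, the conditional probability $p_0$ and its Chernoff bound satisfy $\bar p_0\le g(p_0)$, where $g(x)=x(2C+2\log(1/x))^C$. This function is concave on $[0,1]$.

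Considering separately the tilts above and below $t$ gives

$$\bar p_0\ge E_P[e^{t(T-u)}\mid\omega_0]\,\min\{F_0,1-F_0\},\qquad F_0=Q_t\{T\ge u\mid\omega_0\}.$$

Now average under $P$. By Jensen's inequality,

$$g(p)\ge\bar p\,E_{Q_t}[F_0(1-F_0)]\ge\bar p/(4\tau(Q_t)).\qquad\square$$

Thus tilting can fail at the polylogarithmic level only if $P$ is ill-conditioned and the tilted cluster dynamics is also slow. We do not know whether it can fail at all, that is, whether $\kappa$ can be removed from (1.3). For critical or ordered $P$, the only bound proved here that is volume-free without a further hypothesis is Theorem 5.1. That theorem is informative when $u$ exceeds $E_PT$ by more than the relative shift in (1.4).

Three further restrictions should be kept in mind. The exponent produced by our proof is very large, so the result identifies the form of the bound without giving a usable sample size. The bound counts draws, and does not include the cost of producing a draw or of approximating $\psi(t^*)$, for which see [9, 13, 15]. Finally, the tilt must be ferromagnetic. A magnetization pushed against an external field, as in the two-dimensional example of [5], is outside our hypotheses.
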